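# A Sharp Radius Threshold for the Worst-Case Scalability of Localized Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis confines each disturbance to a small neighborhood, with the aim of making the cost per node of design and implementation independent of the network size $n$. We determine when this aim can be met under output feedback. Consider plants on bounded-degree networks, with nearest-neighbor coupling and boundedly many variables per node, whose state feedback and estimation problems have solutions of radius $d$ and bounded horizon. A known construction gives an output feedback response of radius $2d+1$ at constant cost per node. We show that at every radius from $d+1$ to $2d$, a *feasible* problem can require an impulse response of length $\Omega(n)$, a linear time-invariant controller with $\Omega(n^2)$ states, or $\Omega(n)$ rounds of communication for its synthesis. All three bounds are tight. On a planar grid they hold up to radius $2d-5$. Conversely, suppose that a response of radius $d$ and horizon $T$ exists and that the data are uniformly bounded. Then $O(\varepsilon^{-1/2})$ rounds produce a response of radius $2d+1$ and horizon $2T$ whose LQG cost is at most $1+\varepsilon$ times the optimum at radius $d$ and horizon $T$.

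### Preliminaries & Notation

Time is discrete and $\lambda:=1/z$. The stable proper real-rational matrices form the set $\mathcal{RH}_\infty$. We expand $\mathbf G=\sum_{t\ge0}G[t]\lambda^t$, and say that $\mathbf G$ has a finite impulse response (FIR) of *horizon* $T$ if $G[t]=0$ for $t>T$. The McMillan degree of $\mathbf G$ is $\deg\mathbf G$. Coordinate vectors are written $e_k$, and $\mathbf 1$ is the all-ones vector.

## I. Introduction

The system level approach of Wang, Matni and Doyle [1] describes all achievable closed loop responses by affine equations. Locality, the requirement that a disturbance be felt only within a few hops, then becomes a convex constraint. A main attraction of this constraint is the prospect of synthesis and implementation whose complexity per node does not grow with the network [1, Sec. V-B], [2].

For state feedback this prospect has been realized. The equations split into one small problem per column [2], the infinite horizon problem has a local solution [3], and under regularity assumptions a logarithmic radius and horizon approach the centralized cost [4].

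Output feedback couples rows to columns, and less is known. The companion paper [2] applies ADMM, so that each iteration is local. Conger and Tseng [5] solve the vectorized equations for a given horizon. Theorem 4 of [1] shows that controllability and observability guarantee an FIR response, by composing a state feedback response with an estimator response. Kjellqvist and Yu [6] apply this composition to factors of radius $d$. They obtain a suboptimal closed loop of radius at most $2d+2$, and study its cost numerically.

Feasibility under prescribed closed loop zeros was studied earlier as noninteracting control by measurement feedback, where it was reduced to simultaneous linear matrix equations [7], [8]. Our proofs use equations of that kind.

These works leave open whether the horizon, the controller order and the amount of communication stay small whenever the localized problem is feasible. We know of no earlier lower bound on these quantities. We show that in the worst case they do not stay small, and that the radius produced by Theorem 4 of [1] is exactly the point at which scalability returns.

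### A. Contributions

In this paper, we

- show that a sparsity constraint with $\nu$ free entries has an FIR solution only if it has one of horizon $\nu$, and that a horizon quadratic in the plant dimensions can be necessary;
- construct controllable and observable networks, with state feedback and estimator responses of radius $d$, on which radius $d+1$ is feasible but every response of radius at most $2d$ needs horizon $\Omega(n)$ and controller order $\Omega(n^2)$;
- construct networks with a response of radius $d$ and constant horizon, on which finding any response of radius $2d$ takes $\Omega(n)$ rounds;
- give an algorithm at radius $2d+1$ whose iterates are exactly achievable and, for bounded data, approach or beat the radius-$d$ optimal cost at a rate independent of $n$.

### B. Paper Structure

Section II fixes the model. Section III treats arbitrary sparsity constraints. Section IV proves the lower bounds for locality constraints. Section V treats radius $2d+1$ and states the resulting threshold, and Section VI concludes.

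## II. Preliminaries

### A. System Model

The plant is
$$x[t+1]=Ax[t]+Bu[t]+\delta_x[t],\qquad y[t]=Cx[t]+\delta_y[t],\tag{1}$$
with $n_x$ states, $n_u$ inputs and $n_y$ outputs. Each of these scalar variables is held by a node of a connected undirected graph with $n$ nodes.

A matrix indexed by variables has *radius* $r$ if its entries vanish between variables more than $r$ hops apart. Outside Section III, the matrices $A,B,C$ have radius $1$. The network is *$\kappa$-bounded* if each node has at most $\kappa$ neighbors and holds at most $\kappa$ variables.

### B. System Level Parameterization

Write
$$\mathbf Z_L=\begin{bmatrix}zI-A&-B\end{bmatrix},\quad \mathbf Z_R=\begin{bmatrix}zI-A\\-C\end{bmatrix},\quad \mathbf\Phi=\begin{bmatrix}\mathbf R&\mathbf N\\ \mathbf M&\mathbf L\end{bmatrix}.$$
By [1, Thm. 2], the maps $\mathbf\Phi:(\delta_x,\delta_y)\mapsto(x,u)$ achieved by internally stabilizing linear time-invariant (LTI) controllers are exactly the solutions of
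$$\mathbf Z_L\mathbf\Phi=\begin{bmatrix}I&0\end{bmatrix},\quad \mathbf\Phi\mathbf Z_R=\begin{bmatrix}I\\0\end{bmatrix},\quad \mathbf R,\mathbf M,\mathbf N\in\lambda\mathcal{RH}_\infty,\quad \mathbf L\in\mathcal{RH}_\infty.\tag{2}$$
We call these solutions *responses*. With $\mathbf\Gamma=(zI-A)^{-1}$, the equations in (2) are equivalent to
$$\mathbf N=\mathbf\Gamma B\mathbf L,\qquad \mathbf M=\mathbf LC\mathbf\Gamma,\qquad \mathbf R=\mathbf\Gamma+\mathbf\Gamma B\mathbf LC\mathbf\Gamma.\tag{3}$$
If $A$ is nilpotent, every FIR matrix $\mathbf L$ therefore defines an FIR response.

The *order* of a response is $\deg\mathbf K$, where $\mathbf K$ is the controller achieving it. It is the least number of states of any realization of that controller, distributed or not. With $\mathbf P=C\mathbf\Gamma B$, we have $\mathbf L=\mathbf K(I-\mathbf{PK})^{-1}$ and $\mathbf K=\mathbf L(I+\mathbf{PL})^{-1}$. Both are feedback interconnections with the plant, so
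$$|\deg\mathbf K-\deg\mathbf L|\le n_x.\tag{4}$$

### C. Locality and Distributed Synthesis

A *state feedback response* is a right inverse of $\mathbf Z_L$ in $\lambda\mathcal{RH}_\infty$. An *estimator response* is a left inverse of $\mathbf Z_R$ in $\lambda\mathcal{RH}_\infty$.

**Definition 1.** A plant is *$(d,T)$-localizable* if it has a response of radius $d$ and horizon $T$. It is *separately $(d,T)$-localizable* if it has a state feedback response and an estimator response, each of radius $d$ and horizon $T$.

The first property implies the second: take the first block column and the first block row of $\mathbf\Phi$.

The *leakage of $\mathbf\Phi$ beyond $r$* is the supremum of $|\Phi_{ij}[t]|$ over all $t$ and all $i,j$ more than $r$ hops apart.

We count communication in the LOCAL model [9]. Each node initially knows the graph, the placement of the variables, and the problem data in its own rows and columns. In one round, neighbors exchange messages of unlimited size. Local computation is unrestricted and may be randomized. At the end, each node outputs its own rows of $\mathbf\Phi$.

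## III. Arbitrary Sparsity Constraints

A *pattern* is a set of entries of $\mathbf\Phi$ that are allowed to be nonzero. We first bound what any pattern can cost.

**Theorem 1.** *Consider a pattern with $\nu$ allowed entries in $\mathbf R,\mathbf M,\mathbf N$.*

*(a) If some FIR response obeys the pattern, then one of horizon $\nu$ does.*

*(b) If some response obeys the pattern, then one of order at most $\nu n_y+n_x$ does.*

*Proof.* We combine the lifted recursion of [5] with standard invariant subspace arguments [10]. The equations in (2) state that $R[1]=I$, $N[1]=BL[0]$, $M[1]=L[0]C$ and, for $t\ge1$,
$$\begin{aligned}R[t+1]&=AR[t]+BM[t]=R[t]A+N[t]C,\\ N[t+1]&=AN[t]+BL[t],\\ M[t+1]&=M[t]A+L[t]C.\end{aligned}$$
Under the pattern, $\xi[t]=(R[t],M[t],N[t])$ lies in a space of dimension $\nu$. Call a sequence $(\xi[t],L[t])_{t\ge1}$ *admissible* if it obeys the pattern and these recursions. Admissible sequences form a shift-invariant linear space, and two of them can be spliced at a common value of $\xi$. We keep $L[0]$ and $\xi[1]$ from the given response and replace the continuation.

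(a) Let $\mathcal V_j$ be the space of initial values $\xi[1]$ of admissible sequences that vanish for $t>j$. Then $\{0\}=\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$, and $\mathcal V_{j+1}$ consists of the points with an admissible step into $\mathcal V_j$. Once two consecutive spaces agree, all later ones agree. Hence $\bigcup_j\mathcal V_j=\mathcal V_\nu$.

(b) Let $\mathcal V$ be the space of initial values of square-summable admissible sequences. From each point of $\mathcal V$ there is a unique such sequence of least norm. It depends linearly on the point, and its tails again have least norm. Hence $\xi[t+1]=F\xi[t]$ and $L[t]=H\xi[t]$ for linear maps $F,H$ on $\mathcal V$. Square summability makes $F$ stable. Each column of $\mathbf L$ thus has degree at most $\nu$, and (4) finishes the proof. ∎

Without sparsity, [1, Thm. 4] gives horizon $2n_x$ for a controllable and observable plant. The next example shows that the much larger bounds of Theorem 1 are attained up to constant factors.

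**Example 1.** Fix $m\ge1$. Take two shift registers $h^c_{j+1}[t+1]=h^c_j[t]$, where $c\in\{0,1\}$ and $0\le j<m$. Add the states and outputs
$$\begin{aligned}s_0[t+1]&=u_0[t]-h^0_0[t],\\ s_k[t+1]&=u_{k-1}[t]+u_k[t],&&1\le k\le m,\\ y_k[t]&=h_0^{k\bmod2}[t]-h_m^{(k+1)\bmod 2}[t],&&0\le k\le m.\end{aligned}$$
Give each state one further input and output of its own. The states $h_0^c$ are driven only by these inputs and by disturbances. The plant is controllable and observable, and all its dimensions are $\Theta(m)$.

Let the pattern allow only the entries $\mathbf L_{kk}:y_k\mapsto u_k$ in $\mathbf L$. In $\mathbf R$, forbid the entries from $h_0^{k\bmod2}$ to $s_k$. By (3), the forbidden entries of $\mathbf R$ equal
$$\lambda^2(\mathbf L_{00}-1)\quad\text{and}\quad\lambda^2(\mathbf L_{kk}-\lambda^m\mathbf L_{k-1,k-1}).$$
So there is exactly one response. It is FIR, with $\mathbf L_{kk}=\lambda^{km}$. Since $\mathbf{LPL}=0$, we have $\mathbf K=\mathbf L$. The horizon is at least $m^2$ and the order is $m^2(m+1)/2$.

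## IV. Lower Bounds under Locality Constraints

In Example 1, each cancellation forces another one that acts later. That example chose its pattern freely. We now produce the same effect with a pattern determined only by hop distance, and make it persist when the radius is almost doubled.

We use two families of graphs, each with a critical radius $\bar r$:

- For $d\ge1$, the *tube* $\{0,\dots,m\}\times\{-d,\dots,d+1\}^4$ with $\ell_\infty$ adjacency, and $\bar r=2d$.
- For $d\ge6$, the planar *grid* $\{-d,\dots,m+d\}\times\{-d,\dots,d\}$ with $\ell_1$ adjacency, and $\bar r=2d-5$.

In both cases $n=\Theta(m)$ for fixed $d$.

**Theorem 2.** *For every $m\ge1$, each of these graphs carries three plants that are $242$-bounded, stable, controllable, observable and separately $(d,2d+3)$-localizable. Their entries lie in $\{0,\pm1\}$, and the following hold.*

*(a) The first plant has an FIR response of radius $d+1$. Every response of radius $\bar r$, FIR or not, satisfies $L[m]\ne0$ and has order at least*
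$$\frac{m(m+1)}{4d+2}-4(d+1)(3m+1).$$
*Every response of horizon $T<m$ has leakage at least $1/(12T+16)$ beyond $\bar r$.*

*(b) The other two plants are $(d,2d+2)$-localizable. Any algorithm using $t<m$ rounds fails on one of them, with probability at least $1/2$, to output a response of radius $\bar r$. This remains true if leakage smaller than $1/(12t+16)$ is tolerated.*

We describe the plants and their placement, and then prove necessary and sufficient conditions for locality.

### A. The Plants

The parameters are a sign $\sigma$, an exponent $\tau\in\{0,1\}$ and a length $\ell\ge1$. Put $\theta=\lambda^\tau$. There are *main* inputs $u_0,\dots,u_m$ and *main* outputs $y_0,\dots,y_m$.

The plant is assembled from $3m+1$ *probes*. Probe $p$ is designed to test the equation $c_p+f_p^\top\mathbf L\mathbf g_p=0$. There is one seed, and there are three further probes for each $k=1,\dots,m$:

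| Probe | $f_p$ | $\mathbf g_p$ | $c_p$ | Anchor $k_p$ | Color |
|---|---|---|---|---|---|
| seed | $e_0$ | $e_0$ | $-\sigma$ | $0$ | 1 |
| link | $e_{k-1}+e_k$ | $e_k-\theta e_{k-1}$ | $0$ | $k$ | 1 for even $k$, 2 for odd $k$ |
| cross | $e_k$ | $e_{k-1}$ | $0$ | $k$ | 3 for even $k$, 4 for odd $k$ |
| cross | $e_{k-1}$ | $e_k$ | $0$ | $k$ | 4 for even $k$, 3 for odd $k$ |

The coloring has the following property.

**(P)** If the supports of $f_p$ and $\mathbf g_q$ meet, then $|k_p-k_q|\le1$. If in addition $p$ and $q$ have the same color, then $p=q$ and this probe is the seed or a link.

Indeed, within color 1 or color 2, distinct probes have disjoint supports. Within color 3 or color 4, the vectors $f$ and $\mathbf g$ are supported on indices of opposite parity.

Each probe has two shift registers, a *source* $h^p_1,\dots,h^p_{2\ell}$ and a *sink* $s^p_1,\dots,s^p_{2\ell}$. Each register has an *auxiliary* input driving its first state and an *auxiliary* output reading its last state. Every other state copies its predecessor with unit delay, except that
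$$s^p_{\ell+1}[t+1]=s^p_\ell[t]+f_p^\top u[t]+c_ph^p_\ell[t].\tag{5}$$
The main outputs are
$$y_k[t]=\sum_p e_k^\top\big(g_p[0]\,h^p_\ell[t]+g_p[1]\,h^p_{\ell+1}[t]\big).\tag{6}$$
The vectors $f_p$ and $\mathbf g_p$ are zero on auxiliary channels. Disturbances enter every state and output as in (1).

The matrix $A$ is nilpotent. Match each state to its predecessor in its register, or to the auxiliary input if it is the first state. With sources listed before sinks, this gives a unit triangular $n_x\times n_x$ submatrix of $[A\ \ B]$. The plant is therefore controllable by the PBH test. Matching states to successors proves observability in the same way.

### B. Placement on the Graph

We fold each register in half. Its states $\ell+1-j$ and $\ell+j$ have *depth* $j$ and share a node. Its auxiliary input and output lie at the node of depth $\ell$, which we call its *tip*.

**Lemma 1.** *On either graph there is a $242$-bounded placement, with $\ell\le d+1$, such that:*

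1. *$A,B,C$ have radius $1$, and the two depth-one nodes of a probe are at most one hop apart.*
2. *The following are at most $d$ hops apart:*
   - *two states of the same register;*
   - *$u_k$ and $y_k$;*
   - *$u_k$ and any source state of $p$, and $y_k$ and any sink state of $p$, if $k\in\{k_p-1,k_p\}$;*
   - *any sink state of $p$ and any source state of $q$, if their colors differ and $|k_p-k_q|\le1$.*
3. *The two tips of each probe are more than $\bar r$ hops apart.*
4. *The input $u_k$ is at least $|k-k'|$ hops from $y_{k'}$, and at least $k$ hops from the depth-one nodes of the seed.*

*Proof.* **Tube.** Take $\ell=d+1$. Put $u_k$ at $(k,0)$ and $y_k$ at $(k,\mathbf 1)$. For a probe $p$ of color $c$, put depth $j$ of the sink at $(k_p,\,je_c)$ and depth $j$ of the source at $(k_p,\,\mathbf 1-je_c)$.

For $c\ne c'$, the vector $je_c-(\mathbf 1-j'e_{c'})$ has coordinates $j-1$, $j'-1$, $-1$, $-1$, all at most $d$ in magnitude. For the two tips of one probe, the difference in coordinate $c$ is $2\ell-1=2d+1$. The other distances are read off directly from the coordinates. Each node has at most $3^5-1=242$ neighbors and four variables.

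**Grid.** Take $\ell=d-1$ and put $u_k,y_k$ at $(k,0)$. Identify the four colors with the sign pairs $c=(c_1,c_2)\in\{\pm1\}^2$, and define the staircase
$$\pi_c(i)=\big(c_1\lceil i/2\rceil,\ c_2\lfloor i/2\rfloor\big).$$
Put depth $j$ of the sink at $(k_p,0)+\pi_c(j-1)$, and depth $j$ of the source at $(k_p,0)-\pi_c(j-1)$.

Distinct colors have opposite signs in some coordinate, so $\|\pi_c(i)+\pi_{c'}(i')\|_1\le\max(i,i')+1\le\ell$. The offset between anchors adds at most one hop, giving $d$. The tips of one probe are $2(\ell-1)=2d-4$ hops apart. The other distances follow from $\|\pi_c(i)\|_1=i$. A node meets at most two sources and two sinks of each color, so it holds fewer than $242$ variables. ∎

### C. Necessity

**Lemma 2.** *If a response has leakage at most $\epsilon$ beyond $\bar r$, then*
$$|L_{kk}[k\tau]-\sigma|\le(12k+4)\epsilon,\qquad 0\le k\le m.\tag{7}$$
*If $\epsilon=0$, then also $\mathbf L_{kk}=\theta^k\mathbf L_{00}$.*

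*Proof.* The controller may use the auxiliary channels in any way, so we choose an experiment that eliminates them.

Fix a probe $p$. Apply a unit impulse disturbance to $h^p_1$, and the disturbance $-\lambda^{2\ell}$ to the auxiliary output of the same register. By (3) and (6),
$$\mathbf u=\mathbf L(C\mathbf\Gamma\boldsymbol\delta_x+\boldsymbol\delta_y)=\lambda^\ell\,\mathbf L\,(\mathbf g_p+c_p\lambda^\ell e_{\rm out}),$$
where $e_{\rm out}$ marks the auxiliary output of the sink.

Let $\mathbf v$ be the auxiliary input of the sink, and let $e_{\rm in}$ mark the auxiliary input of the source. Then $\mathbf h^p_\ell=\lambda^\ell(1+e_{\rm in}^\top\mathbf u)$, and (5) gives
$$\mathbf s^p_{2\ell}-\lambda^{2\ell}\mathbf v=\lambda^{2\ell}\Big[c_p+(f_p+c_p\lambda^\ell e_{\rm in})^\top\mathbf L\,(\mathbf g_p+c_p\lambda^\ell e_{\rm out})\Big].\tag{8}$$

Both disturbances act at the tip of the source. Both signals on the left of (8) lie at the tip of the sink. The left side is thus a signed sum of four delayed entries of $\mathbf\Phi$, each spanning more than $\bar r$ hops. So every coefficient of the bracket is at most $4\epsilon$ in magnitude.

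For the seed, the constant coefficient gives $|L_{00}[0]-\sigma|\le4\epsilon$. For every other probe the bracket is $f_p^\top\mathbf L\mathbf g_p$. At anchor $k$, the cross probes bound $\mathbf L_{k,k-1}$ and $\mathbf L_{k-1,k}$, and the link bounds
$$(\mathbf L_{kk}-\theta\mathbf L_{k-1,k-1})+\mathbf L_{k-1,k}-\theta\mathbf L_{k,k-1}.$$
Every coefficient of $\mathbf L_{kk}-\theta\mathbf L_{k-1,k-1}$ is therefore at most $12\epsilon$ in magnitude. Both claims follow by induction on $k$. ∎

### D. Sufficiency

**Lemma 3.** *Let $\mathbf L_{kk}=\sigma\theta^k$ on the main channels, and let all other entries of $\mathbf L$ vanish. The resulting FIR response has radius $d+\tau$. If $\tau=0$, it has horizon $2\ell$. For both values of $\tau$, the plant is separately $(d,2\ell+1)$-localizable.*

*Proof.* The main input $u_k$ reaches only the sinks of probes with $k\in\operatorname{supp}f_p$. The main output $y_k$ sees only the sources of probes with $k\in\operatorname{supp}\mathbf g_q$. By (3) and Lemma 1, the matrices $\mathbf L,\mathbf M,\mathbf N$ have radius $d$.

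Entries of $\mathbf R$ within one register span at most $d$ hops. The only other entries that can be nonzero run from $h^q_j$ to $s^p_i$ with $i>\ell$. They equal
$$\begin{cases}\lambda^{i-j+1}\big(f_p^\top\mathbf L\mathbf g_q+c_p1_{\{p=q\}}\big),&j\le\ell,\\ \lambda^{i-\ell+1}f_p^\top\mathbf L\,g_q[1],&j=\ell+1.\end{cases}\tag{9}$$
They vanish unless the supports of $f_p$ and $\mathbf g_q$ meet. If the supports meet and the colors differ, they span at most $d$ hops by (P) and Lemma 1.

If the colors agree, (P) says that $p=q$ is the seed or a link. The first line of (9) then vanishes by the choice of $\mathbf L$. The second line vanishes if $\tau=0$. If $\tau=1$, it joins a depth-one source state to the sink of the same probe, and so spans at most $d+1$ hops. For $\tau=0$, no power of $\lambda$ above $2\ell$ occurs.

The pair $(A,B)$ does not depend on $\tau$. So the first block column of the response for $\tau=0$ is a suitable state feedback response in both cases.

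For the estimator, let $\mathbf N_2$ have entries $\sigma\lambda^{i-\ell}$ from $y_0$ to the seed's states $s_i$, $i>\ell$, and zeros elsewhere. Put $\mathbf R_2=\mathbf\Gamma+\mathbf N_2C\mathbf\Gamma$. Then $[\mathbf R_2\ \ \mathbf N_2]\mathbf Z_R=I$. The entries of $\mathbf R_2$ from the seed's source to its sink cancel. The remaining entries between different registers go from sources of anchor $1$ and color 2 or 4 to the seed's sink. Thus the radius is $d$, and the horizon is $2\ell+1$. ∎

### E. Proof of Theorem 2

(a) Take $\sigma=\tau=1$. Lemma 3 gives the response of radius $d+1$. By Lemma 2, every response of radius $\bar r$ satisfies $\mathbf L_{kk}=\lambda^k\mathbf L_{00}$ and $L_{00}[0]=1$. Hence $L_{mm}[m]=1$. Moreover $\mathbf L_{kk}$ has relative degree $k$, so $\deg\mathbf L_{kk}\ge k$.

Some residue class of $\{0,\dots,m\}$ modulo $2d+1$ has sum at least $m(m+1)/(4d+2)$. By item 4 of Lemma 1, the submatrix of $\mathbf L$ on the main channels in this class is diagonal. McMillan degree is additive on diagonal matrices and does not increase on passing to a submatrix. So $\deg\mathbf L\ge m(m+1)/(4d+2)$. Now apply (4) with $n_x=4\ell(3m+1)$.

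If a response has horizon $T<m$, then $L_{kk}[k]=0$ for $k=T+1$. Inequality (7) gives the leakage bound.

(b) Take $\tau=0$ and $\sigma=\pm1$. Both plants are $(d,2d+2)$-localizable by Lemma 3. They differ only in the seed's coefficient $c_p$, which is initially known only at the seed's depth-one nodes.

Let $k=t+1$. The node holding $u_k$ is more than $t$ hops from those nodes, so its output has the same distribution on both plants. By (7), a response with leakage below $1/(12k+4)$ must have $\operatorname{sign}L_{kk}[0]=\sigma$. The two success probabilities therefore sum to at most one. ∎

**Remark 1.** The graph can be made equal to the interaction graph of $A$, which is then strongly connected. Add a decoupled two-state register, with its own input and output, along each direction of each edge. Its open loop response has radius $1$, and it does not appear in (8). Only $\kappa$ and $n_x$ change, by constant factors for fixed $d$.

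## V. Synthesis at Radius $2d+1$

One more hop removes all three obstructions and also permits optimization. Consider the LQG cost $J(\mathbf\Phi)=\|W\mathbf\Phi V\|_{\mathcal H_2}^2$, where $W,V$ are invertible constant matrices of radius $1$.

Part (a) below is the construction of [1, Thm. 4] with its radius counted, essentially as in [6]. Part (b) adds a performance guarantee.

**Theorem 3.** *Let the plant be separately $(d,T)$-localizable, with $d\ge1$ and $T$ known to the nodes.*

*(a) A response of radius $2d+1$, horizon $2T$ and order at most $2Tn_y+n_x$ can be computed in $O(d)$ rounds.*

*(b) Suppose also that the plant is $\kappa$-bounded and $(d,T)$-localizable. Let $J^\star$ be the least cost at radius $d$ and horizon $T$. Let $\beta$ bound the norms of $W^{\pm1}$ and $V^{\pm1}$, the entries of $A,B,C$, and the coefficients of some estimator response of radius $d$ and horizon $T$. If the nodes know $\kappa$ and $\beta$, then for every $k\ge1$, $O(kd)$ rounds suffice to compute a response of radius $2d+1$ and horizon $2T$ with*
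$$J(\mathbf\Phi)\le\Big(1+\frac{\chi}{(2k+1)^2}\Big)J^\star,$$
*where $\chi$ depends only on $\kappa,\beta,d,T$.*

*Proof.* (a) Let $\mathbf\Psi$ be the estimator response of radius $d$ and horizon $T$ with least $\mathcal H_2$ norm. Each of its rows solves a separate problem whose data lie within $d+1$ hops.

Let $\mathcal X$ be the affine space of matrices $\mathbf X$ of radius $d$ and horizon $T$ that satisfy all of (2) except possibly its second equation. It is nonempty, since it contains a state feedback response padded with zero columns. It is also a product of locally described spaces, one per column. Its least-norm element $\mathbf X_0$ can therefore be computed in $O(d)$ rounds.

With $E=[I\ \ 0]^\top$, define
$$\Pi(\mathbf X)=\mathbf X-(\mathbf X\mathbf Z_R-E)\mathbf\Psi.$$
The residual $\mathbf X\mathbf Z_R-E$ is proper, has radius $d+1$ and horizon $T$, and is annihilated on the left by $\mathbf Z_L$. Also, $\mathbf\Psi$ is strictly proper and $\mathbf\Psi\mathbf Z_R=I$. Hence $\Pi(\mathbf X)$ satisfies (2) for every $\mathbf X\in\mathcal X$, with radius $2d+1$ and horizon $2T$. The response $\Pi(\mathbf X_0)$ proves (a), its order being bounded through (4).

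(b) The map $\Pi$ fixes every response in $\mathcal X$, including the optimizer $\mathbf\Phi^\star$ that attains $J^\star$. We can thus minimize $J\circ\Pi$ over $\mathcal X$, with no constraint coupling the columns.

Put $\mathbf G=I-\mathbf Z_R\mathbf\Psi$. Each row of $\mathbf\Psi$ has norm at most that of the corresponding row of the assumed estimator response. Each row and column of $\mathbf G$ has boundedly many nonzero coefficients. So $\|\mathbf G\|_{\mathcal H_\infty}\le\gamma$ for some $\gamma=\gamma(\kappa,\beta,d,T)$.

On the linear space $\mathcal X-\mathbf X_0$, with the $\mathcal H_2$ inner product, define $\mathcal A\mathbf Y=W\mathbf Y\mathbf GV$. Let $b=-W\Pi(\mathbf X_0)V$. Then
$$J(\Pi(\mathbf X_0+\mathbf Y))=\|\mathcal A\mathbf Y-b\|^2,\qquad\|\mathcal A\|\le a:=\beta^2\gamma.$$
Applying $\mathcal A$ or its adjoint takes $O(d)$ rounds, because the orthogonal projection onto $\mathcal X-\mathbf X_0$ acts column by column. The operator $S=\mathcal A\mathcal A^*/a^2$ has spectrum in $[0,1]$.

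We apply a classical Chebyshev acceleration [11]. Let $\rho=2k+1$, $\mu=5/\rho^2$ and $x_j=\sin^2(j\pi/\rho)$. The polynomial
$$q(x)=\prod_{j=1}^k\Big(1-\frac{x}{x_j}\Big)\quad\text{satisfies}\quad q(\sin^2\phi)=\frac{\sin\rho\phi}{\rho\sin\phi}.$$
Note that $4/\rho^2\le x_1\le\pi^2/\rho^2$. On $[0,x_1]$ we have
$$q(x)^2\le(1-x/x_1)^2\le(1+2x/x_1)^{-1}.$$
On $[x_1,1]$ we have $q(x)^2\le1/(\rho^2x)$ and $\rho^2x\ge4$. In both cases $q(x)^2\le\mu/(\mu+x)$.

Write $q(x)=1-xp(x)$, and compute $\mathbf Y_k=a^{-2}\mathcal A^*p(S)b$ in $O(kd)$ rounds. Then $b-\mathcal A\mathbf Y_k=q(S)b$, so
$$\begin{aligned}J(\Pi(\mathbf X_0+\mathbf Y_k))&\le\langle b,\ \mu(\mu I+S)^{-1}b\rangle\\&=\min_{\mathbf Y}\big(\|\mathcal A\mathbf Y-b\|^2+\mu a^2\|\mathbf Y\|^2\big)\\&\le J^\star+\mu a^2\|\mathbf\Phi^\star-\mathbf X_0\|^2.\end{aligned}$$
Since $\mathbf X_0$ has least norm in $\mathcal X$, we have $\|\mathbf\Phi^\star-\mathbf X_0\|^2\le\|\mathbf\Phi^\star\|^2\le\beta^4J^\star$. The claim follows with $\chi=5\beta^8\gamma^2$. ∎

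The plants of Theorem 2(b) meet the hypotheses of Theorem 3(b), with identity weights and constants independent of $m$. On the same plants, near-optimality at radius $2d+1$ takes a constant number of rounds, while feasibility at radius $\bar r$ takes $\Omega(n)$.

*Summary.* The three theorems combine into an exact threshold.

**Corollary 1.** *Fix $d\ge1$, $T\ge2d+3$, $\kappa\ge242$ and $r\ge d+1$. Consider the $\kappa$-bounded, separately $(d,T)$-localizable plants on at most $n$ nodes that have an FIR response of radius $r$. In the worst case over these plants, a response of radius $r$ requires the following resources.*

| Resource | $d+1\le r\le2d$ | $r\ge2d+1$ |
|---|---|---|
| FIR horizon | $\Theta(n)$ | $O(1)$ |
| Controller order | $\Theta(n^2)$ | $O(n)$ |
| Rounds of synthesis | $\Theta(n)$ | $O(1)$ |

*Proof.* The lower bounds are Theorem 2 on the tube, and the last column is Theorem 3(a). For fixed $r$, the pattern has $\nu=O(n)$ entries, so Theorem 1 gives the matching bounds on horizon and order. Finally, $n$ rounds let every node learn the whole plant. ∎

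## VI. Conclusion

The composition in [1, Thm. 4] turns factors of radius $d$ into a response of radius $2d+1$. No general method can save even one hop while keeping the horizon, the memory per node or the number of rounds independent of the network size. This holds even when a response of about half the radius is known to exist. If the extra radius is accepted, one can also match the cost of the best radius-$d$ design of a given horizon to any accuracy, using only local computation when the data are bounded.

Our lower bounds are worst-case statements about LTI controllers that localize the closed loop. They do not concern controllers that merely have a sparse implementation. It remains open whether similar growth occurs for generic plants, and whether the rate in Theorem 3(b) is optimal.

## References

[1] Y.-S. Wang, N. Matni and J. C. Doyle, "A system level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, no. 10, 2019. arXiv:1610.04815.

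[2] Y.-S. Wang, N. Matni and J. C. Doyle, "Separable and localized system level synthesis for large-scale systems," arXiv:1701.05880, 2017.

[3] J. Yu, Y.-S. Wang and J. Anderson, "Localized and distributed $\mathcal H_2$ state feedback control," arXiv:2010.02440, 2020.

[4] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[5] L. Conger and S.-H. Tseng, "Output-feedback system level synthesis via dynamic programming," arXiv:2111.00098, 2021.

[6] O. Kjellqvist and J. Yu, "On infinite-horizon system level synthesis problems," arXiv:2210.15815, 2022.

[7] J. W. van der Woude, "Non interacting control by measurement feedback," Eindhoven University of Technology, 1987.

[8] N. Akar, thesis on exact and approximate decoupling and noninteracting control, Bilkent University, 1989. hdl.handle.net/11693/17210.

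[9] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, no. 1, 1992.

[10] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[11] M. Hanke, "Accelerated Landweber iterations for the solution of ill-posed equations," *Numer. Math.*, vol. 60, 1991.
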